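# The Cost of Noise Answers in One-Round Non-tracking Analytics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-tracking web analytics, a publisher hides its clients' encrypted answers among noise answers and hands the mixture to a data aggregator. The noise answers dominate the cost. This paper determines, up to polylogarithmic factors, how many are needed when the publisher mixes once and uniformly, and when its noise must protect each client without help from other clients.

Suppose that $n$ clients each report up to $A$ of $b$ buckets, using at most polynomially many answers, with $\epsilon\le1$ and $\delta\le(\epsilon/10A)^3$. Let $\sigma^2$ be the squared error of a trusted curator. For any $\alpha^2$ between $\sigma^2\cdot\mathrm{polylog}$ and a small multiple of $n\sigma$, a per-bucket mean squared error of $\alpha^2$ costs

$$\tilde\Theta\big(\min\{b,\ \sigma nA/\alpha^2\}\big)$$

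noise answers. The lower bound allows any client encoding, any answer length and any decoder. The matching protocol assumes honest-but-curious parties. For $A=1$ and large $b$, it improves on hashing-based protocols by a factor of $1/\epsilon$, up to logarithms.

**Keywords:** Web Analytics, Differential Privacy, Dummy Messages, Lower Bounds

## 1. INTRODUCTION

Akkus et al. [2] showed how a website can collect statistics about its visitors without tracking them. Each client encrypts $A$ bucket identifiers for a data aggregator. The publisher adds encrypted noise answers, mixes everything, and forwards the result. The same arrangement is now studied as the augmented shuffle model [22, 23, 25]. Its attraction is that a client stays protected even if all other clients are absent or collude with the aggregator.

This protection is expensive. Each of the $b$ buckets receives about $(A/\epsilon)\ln(1/\delta)$ noise answers. In the example workload of [2], the publisher creates 4.9 million noise answers per week to cover 1.55 million real ones.

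Tuning the noise distribution does not reveal how far this cost can fall, because clients need not send bucket identifiers. They can hash their buckets, sample them, or split them into many long shares. Hashing already helps. For $A=1$, the protocol of Luo et al. [21], with its noise moved to the publisher, turns $D$ noise answers into a squared error of about $1/\epsilon^2+n/(\epsilon^2D)$, however large $b$ is. To our knowledge, no lower bound on this trade-off was known for general encodings.

We make three contributions. First, we prove a lower bound for every encoding and decoder, under one uniform mix. Second, we give a protocol for honest-but-curious parties that matches it up to polylogarithmic factors. Third, we show that the lower bound is tight up to a constant when $A\ge\ln(1/\delta)$, responses are short, and no bucket is very popular. Table 1 summarizes the first two results.

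**Table 1: Noise answers and per-bucket squared error.** Polylogarithmic factors are omitted. The assumptions of Section 2 apply, and clients send polynomially many answers.

| | Noise answers | Squared error |
|---|---|---|
| Akkus et al. [2] | $bA/\epsilon$ | $A^2/\epsilon^2$ |
| Luo et al. [21], $A=1$ | $D\ge1/\epsilon^2$ | $1/\epsilon^2+n/(\epsilon^2D)$ |
| Our protocol | $b$ | $A/\epsilon^2$ |
| Our protocol | $D\ge A$ | $A/\epsilon^2+nA^{3/2}/(\epsilon D)$ |
| Our lower bound | $A\le D\ll b$ | $A/\epsilon^2+nA^{3/2}/(\epsilon D)$ |

Section 2 defines the model, and Section 3 states the results. We describe the protocol in Section 4, analyze it in Section 5, and prove the lower bound in Section 6. Sections 7 and 8 cover earlier work and open problems. The appendices supply the remaining proofs.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Functionality Goals

Client $i\in[n]$ holds a set $X_i\subseteq[b]$ with $|X_i|\le A\le b$. The aggregator wants the counts $h_j=|\{i:j\in X_i\}|$.

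In a *mix protocol*, all parties see a public random string $\rho$ and have independent private coins. Client $i$ computes a *response* $R_i(X_i)$, which is a finite multiset of answers from an arbitrary countable alphabet. The publisher draws a finite multiset $Z$ of noise answers. Both may depend on $\rho$. The aggregator receives the multiset sum

$$M=Z+R_1(X_1)+\dots+R_n(X_n)$$

and computes estimates $\hat h_j$ from $(\rho,M)$ in any way it likes.

The protocol has *costs* $(D,m)$, where $D\ge1$, if $\mathbb E|Z|\le D$ and $\mathbb E|R_i(X)|\le m$ for all $i$ and $X$. Its *error* is the maximum of $\mathbb E(\hat h_j-h_j)^2$ over inputs and buckets.

### 2.2 User Privacy Goals

A mix protocol is *private* if, for every client $i$, all inputs $X,X'$ and all events $S$,

$$\Pr[(\rho,Z+R_i(X))\in S]\le e^\epsilon\Pr[(\rho,Z+R_i(X'))\in S]+\delta.\tag{1}$$

This is $(\epsilon,\delta)$-differential privacy (DP) against an aggregator who knows all other responses. The design of [2] satisfies (1).

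Throughout, we write

$$\sigma=\frac{\sqrt{A\min\{A,\ln(1/\delta)\}}}{\epsilon},\qquad L=\Big\lceil\log_2\frac{nb}{\epsilon\delta}\Big\rceil,$$

and we assume $0<\epsilon\le1$, $0<\delta\le(\epsilon/10A)^3$ and $n\ge\sigma$. The optimal error of a trusted curator has order $\sigma^2$ [24].

### 2.3 Non-goals

We do not cover publishers who read part of a response, as in two-server secret sharing [13]. We also exclude publishers who compute on ciphertexts, mix non-uniformly, or interact with the aggregator [23]. Independent sampling of answers can be treated as part of $R_i$. Our results are asymptotic, and we claim no savings at the parameter values used in [2].

### 2.4 Trust Assumptions

Encryption is ideal, and the publisher and the aggregator do not collude. All parties follow the protocol. This last assumption strengthens the lower bound, but it limits our protocol: unlike in [2], a malicious client could distort the totals arbitrarily.

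## 3. OVERVIEW OF RESULTS

**THEOREM 1 (LOWER BOUND).** *There are absolute constants $c,C>0$ with the following property. Consider a private mix protocol with costs $(D,m)$, and let $\Lambda=\ln(e+m\sigma/A)$. If $b\ge CD\Lambda$, its error is at least*

$$c\Big(\sigma^2+\frac{\sigma nA}{A+D\Lambda}\Big).$$

*This holds even on inputs whose counts are all at most $\sigma+nA/D$.*

The idea is that mixing conceals only about $D\Lambda$ bits, namely which answers are noise. On a batch of clients spread over many more than $D\Lambda$ buckets, DP forces more uncertainty than these bits can resolve. The remaining uncertainty must already be present in the clients' responses, and so it adds up across batches.

**THEOREM 2 (PROTOCOL).** *There are private mix protocols with the following guarantees.*

1. *For any multiple $w$ of $A$ with $A\le w\le b$: costs $D,m\le wL^{O(1)}$ and error $O(L^4\sigma^2+L\sigma nA/w)$.*
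2. *For $w=b$: costs $D,m\le wL^{O(1)}$ and error $O(\sigma^2)$.*

*For any integer $1\le d\le L$, both errors are also attained with $D\le w^{1+2/d}L^{O(d)}$ and $m\le Aw^{1/d}L^{O(1)}$.*

The protocol samples answers at a rate of about $1/\sigma$, which makes them cheap to hide. Sampling alone would be inaccurate for popular buckets. We therefore hash buckets into cells and obtain each cell's total without sampling. The samples are used only to estimate the *other* buckets in the cell.

**COROLLARY 1.** *There are absolute constants $c',C'>0$ such that, for $C'L^4\sigma^2\le\alpha^2\le c'n\sigma$, the least $D$ among private mix protocols with error at most $\alpha^2$ and $m\le2^{C'L}$ is*

$$\min\{b,\ \sigma nA/\alpha^2\}$$

*up to a factor $L^{O(1)}$.*

PROOF. Here $\Lambda=O(L)$. By Theorem 1, either $D>b/(C\Lambda)$ or $A+D\Lambda\ge c\sigma nA/\alpha^2$. With $c'=c/2$, the latter gives $D\Lambda\ge c\sigma nA/(2\alpha^2)$.

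For the upper bound, take $w=A\lceil C'L\sigma n/\alpha^2\rceil$. Use part 1 of Theorem 2 if $w\le b$, and part 2 otherwise. □

If $b$, $1/\epsilon$ and $1/\delta$ are polynomial in $n$, the choice $d=\lceil\sqrt L\rceil$ comes within a factor $n^{o(1)}$ of this optimum with only $An^{o(1)}$ answers per client.

In one regime the logarithms disappear. Appendix C proves the following.

**THEOREM 3 (CONSTANT-FACTOR TIGHTNESS).** *Let $D\ge A\ge\ln(1/\delta)$ and $b\ge2CD$. On inputs whose counts are at most $\sigma+nA/D$, the optimal error of private mix protocols with costs $(D,A/\sigma)$ is $\Theta(\sigma^2+\sigma nA/D)$.*

## 4. DESIGN DETAILS

### 4.1 Differential Privacy Background

Besides post-processing and basic composition, we use three standard facts.

- **Groups.** Changing $r$ inputs of an $(\epsilon,\delta)$-DP algorithm gives the parameters $(r\epsilon,\,re^{r\epsilon}\delta)$.
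- **Composition [14].** Running $k$ algorithms that are each $(\epsilon_0,\delta_0)$-DP is $\big(\epsilon_0\sqrt{2k\ln(1/\delta')}+k\epsilon_0(e^{\epsilon_0}-1),\ k\delta_0+\delta'\big)$-DP for any $\delta'\in(0,1)$.
- **Integer noise [10, 16].** Let an integer vector have $\ell_1$-sensitivity $\Delta_1$ and $\ell_2$-sensitivity $\Delta_2$. For $\epsilon\le1$ and $\delta\le1/2$, it can be made $(\epsilon,\delta)$-DP by adding data-independent integer noise whose second moment per coordinate is $O(\min\{\Delta_1^2,\Delta_2^2\ln(1/\delta)\}/\epsilon^2)$.

### 4.2 Noisy Totals

We first show how the publisher can add noise of any magnitude to $w$ counters using few answers.

Let $G$ be a finite set and $t\ge s$. Call a random tuple $y\in G^t$ *$s$-uniform* if any $s$ of its coordinates are independent and uniform. A client sends such a tuple as the $t$ answers $(i,y_i)$. A *cover* contains an independent Poisson$(t)$ number of copies of each pair in $[t]\times G$, so its expected size is $t^2|G|$. Appendix A proves that a cover hides the tuple.

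**LEMMA 1.** *After an independent cover is added, any two $s$-uniform tuples give multisets within total variation distance $2|G|^{-s/2}$.*

**LEMMA 2.** *Let $w\le b$, and let each client hold $u_i\in\mathbb Z_{\ge0}^w$ with coordinate sum at most $A$. Let the publisher draw $\nu\in\mathbb Z^w$ such that $u\mapsto u+\nu$ is $(\epsilon',\delta')$-DP on the permitted vectors. Then there is a mix protocol that satisfies (1) with parameters $(\epsilon',\delta'+\delta/4)$ and recovers each coordinate $j$ of $\sum_iu_i$ to within $3|\nu_j|$. It can be given either pair of costs in Theorem 2.*

PROOF. Set $s=6L$. We use $L$ distinct primes, whose product $P$ is at least $2^L\ge4nA$. Every answer is labeled with one of the primes $p$ and has a *value* in $\mathbb F_p^w$. Write $F_p(S)$ for the sum of the values of the answers labeled $p$ in a multiset $S$. We give two encodings $R$ with $F_p(R(u))=u\bmod p$.

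*Additive shares.* Use the first $L$ primes. For each prime $p$ and counter $j$, the client splits $u_j$ into $t=s+1$ random additive shares in $G=\mathbb F_p$. It sends this $s$-uniform tuple with the label $(p,j)$. A share $z$ has value $z$ times the $j$-th unit vector. The publisher adds one cover per label. Both costs are $wL^{O(1)}$.

*Curves.* View $u$ as a list of exactly $A$ counters, padded with one extra counter. Identify the $w+1$ counters with distinct points of $\{0,\dots,B-1\}^d$, where $B=\lceil(w+1)^{1/d}\rceil$. Use the $L$ smallest primes above $sdB$. They are among the first $2sdB$ primes, so each is at most $BL^{O(1)}$.

Over $\mathbb F_p$, let $\phi_j$ be the Lagrange polynomial that is 1 at counter $j$ and 0 on the rest of the grid. Its total degree is at most $d(B-1)$. For each prime and each listed counter $x$, the client draws

$$\gamma(\tau)=x+c_1\tau+\dots+c_s\tau^s$$

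with independent uniform $c_i\in G=\mathbb F_p^d$. It sends the $s$-uniform tuple $(\gamma(1),\dots,\gamma(p-1))$. A point $z$ has value $-(\phi_j(z))_{j\in[w]}$.

The polynomial $\phi_j\circ\gamma$ has degree at most $p-2$, so it sums to zero over $\mathbb F_p$. The tuple's values therefore sum to $(\phi_j(x))_j$, as required. The publisher adds one cover per prime, of expected size at most $p^{d+2}$. Since $B\le4w^{1/d}$, this gives the second pair of costs.

*Decoding.* Let $Z_0$ be the sum of all covers. For each prime, the publisher also sends $w$ specially marked answers that carry the coordinates of $\nu-F_p(Z_0)$. By adding these to the values of all other answers, the aggregator learns $\sum_iu_i+\nu$ modulo each prime, and hence modulo $P$. It takes representatives in $(-P/2,P/2]$. If $|\nu_j|<P/4$, the error is exactly $\nu_j$. Otherwise, its magnitude is at most $3P/4\le3|\nu_j|$.

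*Privacy.* With a single client,

$$\nu-F_p(Z_0)=(u+\nu)-F_p(Z_0+R(u)).$$

The aggregator's view is thus a function of two independent variables, $u+\nu$ and $Z_0+R(u)$. The first is $(\epsilon',\delta')$-DP. For the second, replace the client's at most $Lb$ tuples one at a time. By Lemma 1, changing $u$ moves its distribution by at most $2Lb\,2^{-3L}\le\delta/4$ in total variation. □

Part 2 of Theorem 2 follows by letting $u_i$ be the indicator vector of $X_i$, for which $\Delta_1\le2A$ and $\Delta_2^2\le2A$. The rest of this section describes part 1.

### 4.3 Query Response

Let $C_0$ be a large absolute constant, and set

$$q=\frac{\epsilon}{C_0L\sqrt A},\qquad\lambda=C_0L.$$

The public string assigns each bucket $y$ an independent uniform $\mathrm{cell}(y)\in[w]$. The cells are divided into $A$ *lanes* of $w/A$ cells, and each lane has $2L$ *slots*. We identify the buckets with distinct nonzero vectors of $\mathbb F_2^{L}$.

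A client is *overloaded* if more than $2L$ of its buckets fall into one lane. In that case it replaces its input with the empty set. It then places its buckets in distinct slots of their lanes, and sends two kinds of answers.

- **Totals.** It runs Lemma 2 on the vector that counts its buckets in each cell.
- **Samples.** It sends exactly one answer per slot, labeled with that slot. If the slot holds bucket $y$, then with probability $q$ the answer is $(\mathrm{cell}(y),z)$, where $z$ is uniform subject to $\langle z,y\rangle=0$. In every other case the answer is 'null'.

### 4.4 Noise at the Publisher

A client's vector of cell counts has entries at most $2L$ and sum at most $A$, so $\Delta_2^2\le4AL$. For the totals, the publisher uses $(\epsilon/2,\delta/4)$-DP integer noise with second moment $O(L^2\sigma^2)$.

For each slot, the publisher adds Poisson$(\lambda)$ 'null' answers. For each slot and each cell $c$ of its lane, it also adds Poisson$(\lambda)$ answers $(c,z)$ with uniform $z$. These amount to $O(wL^2)$ answers in expectation. The client sends $2AL$ sample answers, so the costs of Lemma 2 are preserved.

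### 4.5 Estimation at the Data Aggregator

For a bucket $x$, let $N_x$ be the number of sample answers $(\mathrm{cell}(x),z)$ with $\langle z,x\rangle=1$. The aggregator outputs

$$\hat h_x=\big(\text{estimated total of }\mathrm{cell}(x)\big)-\frac{2(N_x-L\lambda)}{q}.$$

## 5. ANALYSIS

### 5.1 Privacy Against the Data Aggregator

Fix any public string. By Lemma 2, the totals are $(\epsilon/2,\delta/2)$-DP.

Now consider one slot. Let $a_{\rm null}$ be its number of 'null' answers divided by $\lambda$. For a bucket $y$, let $a_y$ be its number of answers $(\mathrm{cell}(y),z)$ with $\langle z,y\rangle=0$, divided by $\lambda/2$.

Adding one to a Poisson variable of mean $\mu$ multiplies the probability of the value $k$ by $k/\mu$. Hence, if the slot holds $y$ (possibly 'null'), its contents have density

$$(1-q)a_{\rm null}+q\,a_y$$

relative to the noise alone.

By Poisson tail bounds, $a_{\rm null}\ge1/2$ and $a_y\le4a_{\rm null}$, except with probability $2e^{-\Omega(\lambda)}\le\delta/(8AL)$. When both hold, the likelihood ratio against any other content of the slot is at most $1+4q/(1-q)\le e^{8q}$. Each slot is therefore $(8q,\delta/(8AL))$-DP.

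We compose the $2AL$ slots with $\delta'=\delta/4$. As $\ln(4/\delta)\le L$, the resulting privacy loss is at most

$$16qL\sqrt A+256ALq^2\le\epsilon/2.$$

The samples are thus $(\epsilon/2,\delta/2)$-DP, and (1) follows.

### 5.2 Accuracy

A client is overloaded with probability at most

$$A\binom A{2L+1}A^{-(2L+1)}\le A\,2^{-2L}\le n^{-2}.$$

The number of overloaded clients therefore has second moment at most 1, and contributes $O(1)$ to the error. The estimated cell total contributes $O(L^2\sigma^2)$.

Given the public string, let $r_x$ be the combined count of the other buckets in $\mathrm{cell}(x)$, after overloaded inputs have been emptied. An answer for $x$ is never counted in $N_x$. Each occurrence of another bucket of the cell is counted with probability $q/2$, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence $N_x$ is a sum of independent Poisson$(L\lambda)$ and Binomial$(r_x,q/2)$ variables.

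The subtracted term thus has mean $r_x$ and variance at most $4L\lambda/q^2+2r_x/q$. We have $\mathbb E r_x\le nA/w$ and $1/q=O(L\sigma)$. The error is therefore $O(L^4\sigma^2+L\sigma nA/w)$, which completes the proof of Theorem 2. □

### 5.3 Privacy Against the Publisher

The double noise of [2] carries over. Responses have a fixed number of answers, so their ciphertexts reveal nothing. To produce a result for the publisher, the aggregator adds an independent copy $Z'$ of $Z$ before decoding, and subtracts $2L\lambda$ in place of $L\lambda$. The result is a function of $Z$, $\rho$ and the private multiset $Z'+\sum_iR_i(X_i)$. The error bounds change by a constant factor.

## 6. LOWER BOUND

### 6.1 What Mixing Can Hide

Entropies are measured in nats.

**LEMMA 3.** *If $Z$ and $W$ are random multisets with $\mathbb E|Z|\le D$ and $\mathbb E|W|\le U$, then*

$$H(W\mid Z+W)\le D\big(3+\ln(1+U/D)\big).$$

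PROOF. The geometric distribution maximizes entropy for a given mean, so $H(|Z|)\le1+\ln(1+D)\le2D$.

Given $Z+W$ and $|Z|=z$, the size $|W|=u$ is known, and $W$ has at most $\binom{z+u}{z}$ possible values. The logarithm of this number is at most $z+z\ln(1+u/z)$, read as 0 when $z=0$. This function is jointly concave and nondecreasing in both variables. Jensen's inequality finishes the proof. □

### 6.2 What Privacy Must Hide

We need inputs whose counts remain uncertain even when a private output is supplemented by a limited amount of non-private advice. Appendix B constructs them.

**LEMMA 4.** *There is an absolute constant $\beta\in(0,1/256]$ for which the following holds. There are integers $a\in[\beta A,A]$ and $\kappa\in[\beta\sigma/4,\sigma]$, and a distribution on the inputs of $\kappa$ clients over $a$ buckets, called a* panel, *with this property.*

*Draw $T$ independent panels on disjoint clients and disjoint buckets. Let $O$ be the discrete output of an $(\epsilon,\delta)$-DP algorithm on these inputs. If a discrete random variable $V$ satisfies $H(V\mid O)\le\beta Ta$, then, averaging over the $Ta$ buckets,*

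$$\frac1{Ta}\sum_j\mathbb E\operatorname{Var}(h_j\mid V)\ge\beta\kappa^2.$$

### 6.3 Proof of Theorem 1

Fix an absolute constant $K\ge1$ such that $5+\ln(K'/\beta)\le\beta K'$ for all $K'\ge K$. Set

$$T=\lceil KD\Lambda/a\rceil,\qquad K'=\frac{Ta}{D\Lambda}\ge K,\qquad C=2K.$$

Then $Ta\le\max\{a,2KD\Lambda\}\le b$, so there are enough buckets for $T$ panels. A *batch* consists of $T$ independent panels on the first $Ta$ buckets, and has $T\kappa$ clients.

**One batch.** Let $W$ be the sum of the responses of a batch. By (1) and post-processing, $O=(\rho,Z+W)$ is $(\epsilon,\delta)$-DP in the batch's inputs. Let $V=(\rho,W)$. With $U=mT\kappa$, we have

$$1+\frac UD=1+K'\Lambda\frac{m\kappa}{a}\le\frac{K'\Lambda}{\beta}\Big(1+\frac{m\sigma}A\Big)\le\frac{K'}{\beta}e^{2\Lambda}.$$

Since $\Lambda\ge1$, Lemma 3 gives

$$H(V\mid O)\le D\Lambda\big(5+\ln(K'/\beta)\big)\le\beta K'D\Lambda=\beta Ta.$$

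By Lemma 4, the counts of the batch have average conditional variance at least $\beta\kappa^2$ given $(\rho,W)$. The publisher's noise does not appear in this conditioning.

**Many batches.** Form $N=\lfloor n/(T\kappa)\rfloor$ independent batches, all on the same $Ta$ buckets. Give the remaining clients empty inputs. Let $h^{(s)}$ and $W_s$ be the counts and the summed responses of batch $s$.

Reveal $\rho$, $Z$, every $W_s$ and the remaining responses to the aggregator. This can only help it. Given $\rho$, the pairs $(h^{(s)},W_s)$ are independent of each other, of $Z$ and of the remaining responses. Conditional variances therefore add:

$$\mathbb E(\hat h_j-h_j)^2\ge\sum_{s=1}^N\mathbb E\operatorname{Var}\big(h^{(s)}_j\mid\rho,W_s\big).$$

Averaging over the $Ta$ buckets shows that the error is at least $N\beta\kappa^2$. In these inputs, every count is at most $N\kappa\le n/T\le nA/D$.

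**One panel.** Separately, give $\kappa\le n$ clients a single panel, and give all others empty inputs. Lemma 4 with one panel and $V=O=(\rho,M)$ shows that the error is at least $\beta\kappa^2$. Here every count is at most $\sigma$.

Since $\max\{1,N\}\ge n/(2T\kappa)$, the error is at least

$$\beta\max\Big\{\kappa^2,\ \frac{\kappa na}{2Ta}\Big\}.$$

The theorem follows from $\kappa\ge\beta\sigma/4$, $a\ge\beta A$ and $Ta\le2K(A+D\Lambda)$. □

### 6.4 Dependence on the Response Length

The theorem cannot be made independent of $m$. Let $G=\mathbb Z_{4nA}^b$. A client sends $m$ uniform elements of $G$, conditioned to sum to its indicator vector $u$. The publisher sends one uniform element $r$ and one marked answer $\nu-r$.

For a single client, put the $m+1$ unmarked elements in random order. Their density relative to the uniform distribution is $|G|/(m+1)$ times the number of elements whose removal leaves the sum $u$. These $m+1$ events are pairwise independent under the uniform distribution, so the density has variance at most $|G|/(m+1)$.

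For $m\ge4|G|/\delta^2$, the argument of Lemma 2 now gives a private protocol with $D=2$ and error $O(\sigma^2)$. Such an $m$ can be chosen with $\Lambda=O(bL)$. Thus, even at this extreme, the condition $b\ge CD\Lambda$ is tight up to a factor $O(L)$.

## 7. RELATED WORK

The architecture, the 'null' padding and the double noise come from Akkus et al. [2]. Wang et al. [25] let a shuffler add dummies to resist collusion. Murakami et al. [22] combine dummies with sampling, at a cost linear in $b$. Their protocol for large domains [23] sends data back and forth between the two servers, and so lies outside our model.

The closest upper bound we know is that of Luo et al. [21], which builds on Ghazi et al. [15]. For $A=1$ and constant $\epsilon$, Theorem 1 shows that no encoding improves their trade-off on large domains by more than polylogarithmic factors, given requirement (1) and polynomially many answers per client. For small $\epsilon$, Theorem 2 improves it by $1/\epsilon$, up to such factors.

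Lower bounds in the ordinary shuffle model address a different resource, the number of messages per client. Ghazi et al. [15] treat single-message histograms. Asi et al. [4] treat multi-message vector means, for unbiased or summation protocols. Counting which shuffled messages belong to one client is an established technique [7, 11], as is adding per-client variances for single-message protocols [5]. We instead count the positions of the noise among a whole batch, and choose the batch so that this count falls short of what privacy must hide.

Lemma 4 strengthens fingerprinting bounds [8] so that they tolerate advice. Duplicating rows to gain the dependence on $\delta$ is due to Steinke and Ullman [24]. The use of likelihood scores follows Cai et al. [9], and bounding mutual information through a log-Sobolev inequality appears in Aras et al. [3].

Our protocol combines known components: amplification by sampling [20], hashed counters [12], Hadamard encodings [1], mixed additive shares [19], and hiding a point on a random curve [6]. Polynomial encodings have also been mixed with other traffic for private information retrieval [18, 19]. What we add is their combination, in which sampling is used only to cancel hash collisions.

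## 8. CONCLUSION & FUTURE WORK

Under one uniform mix and the assumptions of Corollary 1, the number of noise answers needed is $\min\{b,\sigma nA/\alpha^2\}$, up to polylogarithmic factors. Near the accuracy of a trusted curator, this is about $\min\{b,\epsilon n\sqrt A\}$, compared with about $bA/\epsilon$ in [2]. No encoding with polynomially many answers per client does substantially better.

Three questions remain. One is whether polylogarithmic optimality is possible with $AL^{O(1)}$ answers per client. Another is whether the trade-off survives when each malicious client's influence must be bounded. The last is how much interaction between the publisher and the aggregator can save.

## APPENDIX

## A. ANALYSIS OF COVERS

PROOF OF LEMMA 1. Let $1+\xi_{i,z}$ be the number of copies of $(i,z)$ divided by $t$. Under the distribution of the cover alone, the $\xi_{i,z}$ are independent, with mean 0 and variance $1/t$. Relative to this distribution, the cover plus the tuple $y$ has density

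$$\mathbb E_y\prod_{i=1}^t(1+\xi_{i,y_i})=\sum_{I\subseteq[t]}\ \sum_{z\in G^I}\Pr[y_I=z]\prod_{i\in I}\xi_{i,z_i}.$$

The terms with $|I|\le s$ are the same for all $s$-uniform tuples. For $|I|>s$, we have $\Pr[y_I=z]\le|G|^{-s}$. Distinct monomials are orthogonal, so the sum of these remaining terms has squared $L^2$ norm

$$\sum_{|I|>s}t^{-|I|}\sum_z\Pr[y_I=z]^2\le|G|^{-s}(1+1/t)^t\le e|G|^{-s}.$$

The total variation distance is at most half the $L^2$ distance between the two densities, and hence at most $\sqrt e\,|G|^{-s/2}$. □

## B. ANALYSIS OF PANELS

This appendix proves Lemma 4. Let $v=\mathbb E\tanh^2(g/2)$ for a standard Gaussian $g$. Then $0<v\le1/4$, and we set $\beta=v^2/16$.

### B.1 Few Buckets per Client: $A<1/\beta$

Take $a=1$ and $\kappa=\lfloor1/\epsilon\rfloor$. These lie in the required ranges because $1/\epsilon\le\sigma\le A/\epsilon$. In panel $j$, a uniform bit $g_j$ decides whether all or none of the $\kappa$ clients hold bucket $j$. Thus $h_j=\kappa g_j$.

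Fix the other bits $g_{-j}$. By group privacy, the two distributions of $O$ satisfy the DP inequality with parameters $(1,e/1000)$. Their total variation distance is therefore at most $(e-1+2e/1000)/(e+1)<1/2$. Any guess of $g_j$ from $(O,g_{-j})$ is then wrong with probability at least $1/4$.

The binary entropy of $p$ is at least $2\ln2\cdot\min\{p,1-p\}$, so $H(g_j\mid O,g_{-j})\ge(\ln2)/2$. By the chain rule,

$$\sum_jH(g_j\mid V)\ge H(g\mid O,V)\ge H(g\mid O)-H(V\mid O)\ge T\Big(\frac{\ln2}2-\beta\Big)\ge\frac T3.$$

The binary entropy of $p$ is also at most $2\sqrt{p(1-p)}$. By Jensen's inequality, the average of $\mathbb E\operatorname{Var}(g_j\mid V)$ is at least $1/36\ge\beta$. Multiplying by $\kappa^2$ proves the lemma in this case.

### B.2 Many Buckets per Client: $A\ge1/\beta$

**The panel.** Let $\ell=\min\{A,\ln(1/\delta)\}$, and set

$$a=A,\quad\eta=\max\{1,\beta\ell\},\quad k=\big\lfloor\sqrt{\beta A/\eta}\big\rfloor,\quad r=\lfloor\eta/\epsilon\rfloor,\quad\kappa=kr.$$

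We have $k,r\ge1$ and $\beta\ell\le\eta\le\ell$. Each floor loses at most a factor 2, so $\beta\sigma/4\le\kappa\le\sigma$.

Each bucket $j$ receives an independent standard Gaussian $g_j$ and the bias $p_j=1/(1+e^{-g_j})$. A panel has $k$ rows $x_i\in\{0,1\}^A$. Given $g$, the entries $x_{ij}$ are independent Bernoulli$(p_j)$ variables. Each row is the input of $r$ clients.

**Information about one row.** By group privacy, changing one row gives the parameters $(\eta,\delta')$ with $\delta'=re^\eta\delta$. Since $r\le A/\epsilon$ and $e^\eta\le e\,\delta^{-1/3}$,

$$A\delta'\le eA^2\delta^{2/3}/\epsilon\le0.03.$$

Fix $g$. Let $\pi$ be the distribution of $x_i$, let $P_x$ be the distribution of $O$ given $x_i=x$, and let $Q=\sum_x\pi(x)P_x$. The other rows are independent of $x_i$, so $P_x(S)\le e^\eta Q(S)+\delta'$ for all events $S$.

Applied to $S_x=\{o:P_x(o)>2e^\eta Q(o)\}$, this gives $P_x(S_x)\le2\delta'$. On $S_x$, we still have $P_x/Q\le1/\pi(x)$. Splitting the expectation of $\ln(P_x/Q)$ according to $S_x$, and using $H(\pi)\le A\ln2$, we obtain

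$$I(x_i;O\mid g)\le\eta+\ln2+2\delta'A\ln2\le2\eta.$$

Let $u_{ij}=\mathbb E[x_{ij}\mid O,g]-p_j$. Pinsker's inequality and the conditional independence of the entries give

$$\sum_j\mathbb E u_{ij}^2\le\frac12\sum_jI(x_{ij};O\mid g)\le\frac12I(x_i;O\mid g)\le\eta.\tag{2}$$

**Information about the biases.** The Gaussian log-Sobolev inequality [17] states that, for a standard Gaussian vector $g$ and a smooth, bounded $f>0$,

$$\mathbb E[f\ln f]-\mathbb E f\,\ln\mathbb E f\le\frac12\,\mathbb E\frac{\|\nabla f\|^2}{f}.$$

Apply it to $f_o(g)=\Pr[O=o\mid g]$ for each possible output $o$. This function is smooth and positive, being a finite nonnegative combination of input probabilities. Summing over $o$ yields

$$I(g;O)\le\tfrac12\,\mathbb E\|\nabla\ln f_O(g)\|^2.$$

The derivative in $g_j$ of the log-probability of $x_{ij}$ is $x_{ij}-p_j$. Hence $\partial_j\ln f_O=\sum_iu_{ij}$, where $i$ runs over the $k$ rows of the panel containing $j$. There are $Tk$ rows in all, so Cauchy–Schwarz and (2) give

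$$I(g;O)\le\frac k2\cdot Tk\eta\le\beta TA.$$

The $g_j$ are independent, and therefore

$$\sum_jI(g_j;V)\le I(g;V)\le I(g;O)+H(V\mid O)\le2\beta TA.\tag{3}$$

**From information to error.** Let $\theta_j=2p_j-1=\tanh(g_j/2)$, let $y_j=2h_j/\kappa-1$, and let $\hat y_j=\mathbb E[y_j\mid V]$. All three lie in $[-1,1]$. Moreover, $\mathbb E\theta_j=0$ and $\mathbb E[y_j\mid g]=\theta_j$. Thus,

$$\begin{aligned}v=\mathbb E[y_j\theta_j]&=\mathbb E[(y_j-\hat y_j)\theta_j]+\mathbb E\big[\hat y_j\,\mathbb E[\theta_j\mid V]\big]\\&\le\sqrt{\mathbb E\operatorname{Var}(y_j\mid V)}+\sqrt{2I(g_j;V)},\end{aligned}$$

where the second term is bounded by Pinsker's and Jensen's inequalities. Squaring gives

$$16\beta\le2\,\mathbb E\operatorname{Var}(y_j\mid V)+4I(g_j;V).$$

By (3), the average of $\mathbb E\operatorname{Var}(y_j\mid V)$ is at least $4\beta$. Finally, $\operatorname{Var}(h_j\mid V)=\kappa^2\operatorname{Var}(y_j\mid V)/4$, which proves the lemma. □

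## C. ANALYSIS OF FLAT HISTOGRAMS

PROOF OF THEOREM 3. With $m=A/\sigma$ we have $\Lambda<2$, so Theorem 1 gives the lower bound. It remains to give a protocol.

**Protocol.** An answer is a subset $S\subseteq[b]$. Let $\mu$ be the distribution that includes each bucket independently with probability $1/D$. The publisher sends Poisson$(D)$ samples from $\mu$. For each $y\in X$, the client sends Poisson$(q)$ samples from $\mu$ conditioned on $y\in S$. Here $q=1/(2\sqrt{C_1}\,\sigma)$, for an absolute constant $C_1\ge1$ fixed below. The costs are at most $(D,A/\sigma)$.

**Accuracy.** The aggregator outputs

$$\hat h_j=\sum_{S\in M}\frac{\mathbf 1[j\in S]-1/D}{q(1-1/D)}.$$

An answer sent for bucket $j$ contributes exactly $1/q$. Any other answer contributes a term with mean 0 and second moment $1/(q^2(D-1))\le2/(q^2D)$. The estimate is therefore unbiased, with variance at most

$$\frac2{q^2}+\frac{2nA}{qD}+\frac{h_j}q.$$

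This is $O(\sigma^2+\sigma nA/D)$ on the stated inputs.

**Privacy.** With one client holding $X$, the multiplicities of the answers $S$ are independent Poisson variables with means $\lambda_S=D\mu(S)(1+q|S\cap X|)$. Let $\lambda'_S$ be the means for $X'$. Put $d_S=\ln(\lambda_S/\lambda'_S)$ and $J=|S\cap(X\cup X')|$, so that $|d_S|\le qJ$.

Let $\mathcal L$ be the log-likelihood ratio of $X$ against $X'$, with the view drawn under $X$. For $1\le\tau\le1/q$,

$$\begin{aligned}\ln\mathbb E e^{\tau\mathcal L}&=\sum_S\lambda_S\big[(e^{\tau d_S}-1)+\tau(e^{-d_S}-1)\big]\\&\le D\tau^2q^2\,\mathbb E_\mu\big[(1+J)J^2e^J\big]\\&\le D\tau^2q^2\,\mathbb E_\mu\big[e^{3J}-1\big].\end{aligned}$$

The first inequality uses $e^x-1-x\le x^2e^{|x|}/2$. The variable $J$ is binomial, with at most $2A$ trials of probability $1/D$. Since $D\ge A$, the last expectation is at most $e^{40A/D}-1\le C_1A/D$ for an absolute constant $C_1$.

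Take $\tau=2\ln(1/\delta)/\epsilon$. The assumption $A\ge\ln(1/\delta)$ gives $\tau q\le1$, and we have $C_1A\tau^2q^2=\ln(1/\delta)$. By Markov's inequality,

$$\Pr[\mathcal L>\epsilon]\le e^{\ln(1/\delta)-\tau\epsilon}=\delta,$$

which implies (1). □
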